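# A SHORT PROOF OF KAWASAKI'S DUALITY THEOREM FOR TRIANGULAR CYLINDERS SEPARATING THREE CONVEX SETS IN $R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawasaki proved that the least sum of distances from a point to three closed convex sets in $R^n$ equals the greatest width of a triangular cylinder separating them, provided that the minimization problem has a non-degenerate minimal solution. We give a short, self-contained proof based on the Cauchy–Schwarz inequality and the gradient of the Euclidean norm. It needs no reduction to a planar extremal problem, no Kuhn–Tucker theorem and no subdifferentials. The same argument covers positive weights that satisfy the strict triangle inequalities.

**Key words.** duality theorem, triangular cylinder, partition problem, Fermat–Torricelli problem

**AMS subject classifications.** 90C46, 49K10, 52A20

## 1. Introduction

In the three-phase partition problem, a planar domain is cut into three parts by interfaces that meet at one junction, and their total length is to be minimized; see Sternberg and Ziemer [8]. Taking the interfaces to be line segments, Kawasaki [4][5] was led to the extremal problem

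$$(P_0)\qquad \begin{array}{ll}\text{Minimize} & f(X_0,\dots,X_3):=\displaystyle\sum_{i=1}^3\|X_0-X_i\|\\ \text{subject to} & X_0\in\Omega,\quad X_i\in C_i\ (i=1,2,3).\end{array}$$

Here $C_1,C_2,C_3$ are non-empty closed convex sets in $R^n$, and $\Omega:=\mathrm{cl}(\cap_{i=1}^3C_i^c)$. Dropping the constraint $X_0\in\Omega$ gives a second problem, denoted by $(P)$.

Kawasaki showed that if either problem has a non-degenerate minimal solution, then both optimal values equal the greatest width of a triangular cylinder separating the three sets. The planar case is in [4], and the general case is [5, Theorem 4.3]. The proof in [5], which is the only one we know of in $R^n$, has four ingredients:

1. the Kuhn–Tucker theorem in subdifferential form, which gives the optimality conditions;
2. a convexity argument, which passes from $(P_0)$ to $(P)$;
3. an orthogonal projection, which reduces weak duality to the plane;
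4. a lemma from [4] that solves the planar problem on a triangle, used for both weak and strong duality.

Our aim is to prove the theorem without these ingredients. The optimal cylinder is the same as Kawasaki's. The saving comes from one observation: once the normals of a triangle are scaled to have sum zero, its heights can be read off from its defining inequalities. Weak duality then follows by adding three inequalities, and strong duality by differentiating $f$.

Section 2 recalls the dual problem and computes the heights. Section 3 proves the duality theorem, and Section 4 treats weights. Section 5 discusses the origin of the ideas used.

Throughout, $\|\cdot\|$ is the Euclidean norm. A *minimal solution* may be local or global. A feasible solution is *non-degenerate* if $X_i\ne X_0$ for $i=1,2,3$. In [5], non-degeneracy also requires $X_1,X_2,X_3$ to be distinct, and each $C_i$ has non-empty interior. We need neither assumption.

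## 2. Preliminaries

The following notions are those of [5, Definition 4.1].

**Definition 2.1.** *Let $n_1,n_2,n_3\in R^n$ span a two-dimensional subspace $N$ and satisfy*

$$n_1+n_2+n_3=0. \tag{2.1}$$

*Let $\alpha_1,\alpha_2,\alpha_3<0$ and $X\in R^n$. The set*

$$\{Y\in R^n\mid n_i^T(Y-X)\ge\alpha_i\ \ (i=1,2,3)\}$$

*is called a triangular cylinder. It is regular if the $n_i$ are unit vectors. It separates $\{C_i\}_{i=1}^3$ if*

$$n_i^T(Y-X)\le\alpha_i\quad\text{for all }Y\in C_i\quad(i=1,2,3). \tag{2.2}$$

*Its width is $\min_i h_i$, where $h_i$ is the height of the triangle*

$$\Delta:=\{\xi\in N\mid n_i^T\xi\ge\alpha_i\ \ (i=1,2,3)\}$$

*over the side on which $n_i^T\xi=\alpha_i$.*

The condition $\dim N=2$ is tacit in [5]; without it, $\Delta$ would not be a triangle. The dual problem is

$$(D)\qquad \text{Maximize}\ \ \min_i h_i\ \ \text{over all triangular cylinders separating }\{C_i\}_{i=1}^3.$$

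**Lemma 2.2.** *For any triangular cylinder, put $c:=-(\alpha_1+\alpha_2+\alpha_3)>0$. Then*

$$h_i=c/\|n_i\|\quad(i=1,2,3). \tag{2.3}$$

*Proof.* At the vertex $V$ of $\Delta$ opposite the $i$-th side, we have $n_j^TV=\alpha_j$ for both $j\ne i$. Hence $n_i^TV-\alpha_i=c$ by (2.1). Since $n_i\in N$, the distance from $V$ to the line $\{\xi\in N\mid n_i^T\xi=\alpha_i\}$ is $c/\|n_i\|$. □

## 3. Duality theorem

**Theorem 3.1.** *(Weak duality) If a triangular cylinder separates $\{C_i\}_{i=1}^3$, then every feasible solution $(Y_0,\dots,Y_3)$ for $(P)$ satisfies*

$$1\le\sum_{i=1}^3\frac{\|Y_0-Y_i\|}{h_i}. \tag{3.1}$$

*Consequently, $\sup(D)\le\inf(P)\le\inf(P_0)$.*

*Proof.* Using (2.2), (2.1), the Cauchy–Schwarz inequality and (2.3) in turn, we get

$$c\le\sum_{i=1}^3n_i^T(X-Y_i)=\sum_{i=1}^3n_i^T(Y_0-Y_i)\le\sum_{i=1}^3\|n_i\|\,\|Y_0-Y_i\|=c\sum_{i=1}^3\frac{\|Y_0-Y_i\|}{h_i}.$$

This proves (3.1). Multiplying (3.1) by $\min_i h_i$ gives $\min_i h_i\le f(Y_0,\dots,Y_3)$, so $\sup(D)\le\inf(P)$. Finally, $\inf(P)\le\inf(P_0)$ because $(P)$ has fewer constraints. □

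**Theorem 3.2.** *(Strong duality, [5, Theorem 4.3]) Suppose that $(P_0)$ or $(P)$ has a non-degenerate minimal solution. Then*

$$\max(D)=\min(P)=\min(P_0),$$

*and a regular triangular cylinder attains the maximum.*

*Proof.* Let $(X_0,\dots,X_3)$ be such a solution, and let $m:=f(X_0,\dots,X_3)$. For $i=1,2,3$, put

$$n_i:=\frac{X_0-X_i}{\|X_0-X_i\|},\qquad \alpha_i:=n_i^T(X_i-X_0)=-\|X_0-X_i\|<0. \tag{3.2}$$

By non-degeneracy, $f$ is differentiable at this solution. Its gradient is $-n_i$ with respect to $X_i$ and $n_1+n_2+n_3$ with respect to $X_0$.

First move $X_i$ along the segment toward any $Y\in C_i$. This preserves feasibility in either problem, so the directional derivative $-n_i^T(Y-X_i)$ is nonnegative. Equivalently,

$$n_i^T(Y-X_0)\le\alpha_i\quad\text{for all }Y\in C_i. \tag{3.3}$$

Since $\alpha_i<0$, this shows that $X_0\notin C_i$. Thus $X_0$ lies in the open set $\cap_{i=1}^3C_i^c\subset\Omega$. The solution is therefore feasible for both problems, and it stays so under all small moves of $X_0$. Hence the gradient with respect to $X_0$ vanishes, which is (2.1).

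Three unit vectors with sum zero cannot be collinear, so the $n_i$ span a plane. Therefore (3.2) and $X:=X_0$ define a regular triangular cylinder. It separates $\{C_i\}_{i=1}^3$ by (3.3), and its width is $c=m$ by (2.3). Theorem 3.1 now gives

$$m\le\sup(D)\le\inf(P)\le\inf(P_0)\le m. \tag{3.4}$$

So all three values equal $m$, and they are attained by this cylinder and by $(X_0,\dots,X_3)$. □

## 4. The weighted objective function

Let $\sigma_1,\sigma_2,\sigma_3>0$. Following [5], we write $(P_0^\sigma)$ and $(P^\sigma)$ for the primal problems with objective function

$$f^\sigma(X_0,\dots,X_3):=\sum_{i=1}^3\sigma_i\|X_0-X_i\|.$$

We write $(D^\sigma)$ for the dual problem with the width replaced by the weighted width $\min_i\sigma_ih_i$. Inequality (3.1) does not involve the weights, so no new lemma is required.

**Theorem 4.1.** *([5, Theorem 5.3]) Suppose that $\sigma_i<\sigma_j+\sigma_k$ whenever $\{i,j,k\}=\{1,2,3\}$, and that $(P_0^\sigma)$ or $(P^\sigma)$ has a non-degenerate minimal solution. Then*

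$$\max(D^\sigma)=\min(P^\sigma)=\min(P_0^\sigma).$$

*Proof.* For any separating triangular cylinder and any feasible solution $(Y_0,\dots,Y_3)$ for $(P^\sigma)$, (3.1) gives

$$1\le\sum_{i=1}^3\frac{\sigma_i\|Y_0-Y_i\|}{\sigma_ih_i}\le\frac{f^\sigma(Y_0,\dots,Y_3)}{\min_i\sigma_ih_i}.$$

Hence $\sup(D^\sigma)\le\inf(P^\sigma)\le\inf(P_0^\sigma)$.

Now take a non-degenerate minimal solution $(X_0,\dots,X_3)$ with value $m$, and multiply both $n_i$ and $\alpha_i$ in (3.2) by $\sigma_i$. The partial gradients of $f^\sigma$ are again $-n_i$ and $n_1+n_2+n_3$. As in the proof of Theorem 3.2, moving $X_i$ gives (3.3) and $X_0\in\cap_{i=1}^3C_i^c$, and moving $X_0$ then gives (2.1).

If the $n_i$ were collinear, (2.1) would make one of the lengths $\|n_i\|=\sigma_i$ the sum of the other two, contrary to the assumption. So $n_i$, $\alpha_i$ and $X_0$ define a separating triangular cylinder. By (2.3), it has $\sigma_ih_i=c=m$ for every $i$. Thus (3.4) holds for the weighted problems, and all three values are attained. □

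## 5. Concluding remarks

The dual problem, the weak and strong duality statements, and the cylinder (3.2) are due to Kawasaki [4][5]. The tools we have used are classical.

By Lemma 2.2, the functions $(n_i^T\xi-\alpha_i)/c$ are the signed distances to the sides of $\Delta$ divided by the corresponding heights. They are its barycentric coordinates, and for an equilateral triangle the fact that they sum to one is Viviani's theorem. Zhou [9] treats that theorem through normals with sum zero, and recounts its use by Torricelli and Viviani in Fermat's problem. For three points, the duality with circumscribed equilateral triangles goes back to Vecten and Fasbender; see [1]. Bounding a sum of distances from below by vectors with sum zero and the Cauchy–Schwarz inequality is the standard argument for Kuhn's dual problem [6]. It also appears in the proof of [3, Theorem 3.1].

For sums of distances to convex sets, optimality conditions more general than (2.1) and (3.3) were obtained through subdifferential calculus by Mordukhovich and Nam [7], by Jahn, Kupitz, Martini and Richter [3], and by Hieu and Cuong [2]. We have not used these results, since ordinary derivatives suffice at a non-degenerate solution.

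The contribution of this paper is the shorter route to Kawasaki's theorem. Formula (2.3) lets the classical estimate apply directly to every separating cylinder, regular or not, and it also gives the width of the optimal one. Varying $X_i$ before $X_0$ shows that the constraint $X_0\in\Omega$ is inactive, a fact used without comment in [5]. Global optimality in both primal problems then follows from (3.4) with no separate argument.

## REFERENCES

[1] E. Fasbender, *Über die gleichseitigen Dreiecke, welche um ein gegebenes Dreieck gelegt werden können*, J. Reine Angew. Math., 30 (1846), pp. 230–231.

[2] D. H. Hieu and N. D. Cuong, *Norm minimisation problems involving distances to convex sets*, arXiv:2607.17276, (2026).

[3] T. Jahn, Y. S. Kupitz, H. Martini and C. Richter, *Minsum location extended to gauges and to convex sets*, J. Optim. Theory Appl., 166 (2015), pp. 711–746; arXiv:1410.3690.

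[4] H. Kawasaki, *A duality theorem for a three-phase partition problem*, MHF Preprint Series, MHF 2005-31, Kyushu University, (2005). An outline appears in RIMS Kôkyûroku 1484.

[5] H. Kawasaki, *A duality theory based on triangular cylinders separating three convex sets in $R^n$*, MHF Preprint Series, MHF 2006-5, Kyushu University, (2006).

[6] H. W. Kuhn, *On a pair of dual nonlinear programs*, in Nonlinear Programming, ed. J. Abadie, North-Holland, Amsterdam, (1967), pp. 38–54.

[7] B. S. Mordukhovich and N. M. Nam, *Applications of variational analysis to a generalized Fermat–Torricelli problem*, J. Optim. Theory Appl., 148 (2011), pp. 431–454; arXiv:1009.1594.

[8] P. Sternberg and W. P. Ziemer, *Local minimizers of a three-phase partition problem with triple junctions*, Proc. Roy. Soc. Edinburgh, 124A (1994), pp. 1059–1073.

[9] L. Zhou, *Viviani polytopes and Fermat points*, arXiv:1008.1236, (2010).
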